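# How Many Bids Before Going Greedy? Explore Then Greedy Strategies for Repeated Second-price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A bidder in repeated second-price auctions learns the value of the item only when she wins. An Explore Then Greedy strategy holds a fixed bid for some time and then bids the running average of the observed values. We ask what can be achieved when $K$ freely chosen fixed bids precede the greedy phase. For arbitrary distributions of the opponents' bids, we show that the minimax regret has exponent $1/(2-2^{1-J})$ with $J=K+2^{K-1}$. Ending with a fixed bid instead gives $J=K+1$, the rate familiar from batched bandits. A single greedy phase is thus worth $2^{K-1}$ fixed bids. Consequently, $\log_2\log\log T+O(1)$ phases are necessary and sufficient for a regret of $\sqrt T$ up to logarithmic factors, even if greedy and fixed phases may be interleaved. When the opponents' bids have a density bounded above and below, the minimax regret is of order $T^{1/(4K+1)}$. In particular, one low exploration bid yields $T^{1/5}$, below the known $T^{1/3}$ lower bound for exploration at the maximal bid.

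## 1 Introduction

Many advertisers buy through platforms that offer only elementary bidding rules, such as a constant bid or the average return of past purchases. With this constraint in mind, Achddou, Cappé and Garivier (2021) introduced Explore Then Greedy (ETG) strategies. These bid the maximal amount until a stopping time, and then either quit or bid the running average. They proved that all such strategies have a worst-case regret of order at least $T^{1/3}$, in markets where optimistic algorithms achieve $O(\log^2T)$.

A user of such a platform can, however, choose her exploration bid and revise it a few times before she switches to the running average. This paper determines how much each revision is worth.

### 1.1 Model

In round $t=1,\dots,T$, the bidder submits $B_t\in[0,1]$. The highest competing bid, which we call the price, is $M_t$. If $M_t\le B_t$, she wins, pays $M_t$, receives a value $V_t$, and observes both. Otherwise she learns only that she lost.

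The values are i.i.d. in $[0,1]$ with mean $v$. The prices are i.i.d. in $[0,1]$ with distribution function $F$, and are independent of the values. The bidder knows $T\ge3$, but neither $F$ nor the law of the values.

### 1.2 Related Works

The model is due to Weed, Perchet and Rigollet (2016), whose optimistic algorithm UCBID has regret $O(\sqrt{T\log T})$ for every $F$. Achddou et al. (2021) sharpen its confidence bounds. For densities bounded above and below, they also give an ETG strategy with regret $O(T^{1/3}\log^2T)$ and the lower bound recalled above. Theirs is the closest work to ours. Heymann and Sakhi (2026) analyze two- and three-phase strategies in a model with dynamic values, under regularity assumptions on the prices.

The auction is a variant of the one-armed bandit with a covariate of Woodroofe (1979). In that model, Goldenshluger and Zeevi (2009) interrupt the greedy rule with about $\log T$ forced observations. Their analysis requires a margin condition and a lower bound on the probability that the unknown arm is optimal. Slivkins, Xu and Zuo (2025) characterize when greedy play has sublinear regret in structured bandits.

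For two-armed bandits, Perchet, Rigollet, Chassang and Snowberg (2016) show that $J$ batches give the minimax exponent
$$\alpha(J):=\frac1{2-2^{1-J}}=\frac12+\frac1{2(2^J-1)}.$$
Gao, Han, Ren and Zhou (2019) treat adaptive batches, and Simchi-Levi and Xu (2019) treat a limited number of switches. In these problems, a regret close to $\sqrt T$ requires of order $\log\log T$ stages. Our sample sizes $n_j$ follow the minimax grid of Perchet et al., and we borrow from this literature the use of one scale per stage in the lower bound. The new ingredient is a binary search over the price quantiles of levels $n_j/T$, together with a matching tree of hard instances.

### 1.3 Main Contributions

We determine the exponent of $T$ in the minimax regret for every number $K$ of exploration bids.

| Last phase | Prices | $K=1$ | $K=2$ | $K=3$ | $K=4$ | General $K$ |
|---|---|---|---|---|---|---|
| fixed bid | arbitrary | 2/3 | 4/7 | 8/15 | 16/31 | $\alpha(K+1)$ |
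| greedy allowed | arbitrary | 2/3 | 8/15 | 64/127 | 2048/4095 | $\alpha(K+2^{K-1})$ |
| greedy allowed | bounded density | 1/5 | 1/9 | 1/13 | 1/17 | $1/(4K+1)$ |

The first row is the rate that batching suggests, and serves as a baseline. The second row is our main result (Section 3). It reduces the number of phases needed for a near-optimal regret from a double to a triple logarithm, and we determine that number up to an additive constant. The third row (Section 4) shows that the $T^{1/3}$ barrier is caused by exploring at the maximal bid.

## 2 Strategies and Assumptions

Bidding $v$ maximizes the expected utility. Bidding $b$ instead loses
$$\ell_v(b)=\mathbb E\big[|M_1-v|\,\mathbf 1\{\min(b,v)<M_1\le\max(b,v)\}\big],$$
and the regret is $R_T=\mathbb E\sum_{t\le T}\ell_v(B_t)$. We will use
$$\ell_v(b)\le(b-v)F(b)\ \text{ if }b\ge v,\qquad \ell_v(b)\le\int_b^vF(x)\,dx\ \text{ if }b<v.\tag{1}$$

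Let $N_t$ be the number of wins up to round $t$. Let $V(n)$ be the $n$-th observed value, and $\bar V(n)$ the mean of the first $n$, with $\bar V(0)=0$.

**Definition.** A strategy with $K+1$ phases has stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_{K+1}=T$. At time $\tau_{k-1}$, it declares phase $k$, made of the rounds in $(\tau_{k-1},\tau_k]$, to be of one of two types:

- *fixed*: a bid chosen at that time is submitted throughout the phase;
- *greedy*: $B_t=\bar V(N_{t-1})$ throughout the phase.

Decisions may be randomized. The class $\mathrm{MIX}_K$ contains all such strategies. In $\mathrm{ETG}_K$, the first $K$ phases are fixed. In $\mathrm{ETC}_K$ (Explore Then Commit), all phases are fixed.

The strategies of Achddou et al. belong to $\mathrm{ETG}_1$ and have first bid $1$. Section 3 makes no assumption on $F$. Section 4 uses the following one.

**Assumption 1 (Bounded density).** $F$ has a density $f$ with $0<\underline\beta\le f\le\beta$ on $[0,1]$.

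## 3 Arbitrary Price Distributions

Greedy bidding fails when the running average slips below a point where $F$ drops steeply. Wins then become rare, and the underestimate is corrected too slowly. The exploration bids should therefore certify that the running average will stay in a region where $F$ is not much smaller than $F(v)$.

### 3.1 Specification of the Algorithm

Set $J=K+2^{K-1}$, $L=\log T$, $S=(T/L)^{\alpha(J)}$ and $\rho=LS$. Define
$$c(n)=\sqrt{L/n},\qquad n_j=LS^{2-2^{1-j}},\qquad q_j=n_j/T,\qquad\theta=\sqrt{L/T}.$$
These quantities satisfy
$$n_1=\rho,\qquad n_J=T,\qquad n_j\,c(n_{j-1})=\rho,\qquad T\theta=\sqrt{TL}\le\rho.\tag{2}$$
Write $U(n)=\min\{1,\bar V(n)+c(n)\}$. The algorithm **ETGsearch** proceeds as follows.

**Phase 1.** Bid $1$ for $\lceil n_1\rceil$ rounds, and let $\hat F$ be the empirical distribution function of the prices paid. For $K<j<J$, define $r_j$ and $b_j\le1$ by
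$$r_j=\min\{x:\hat F(x)\ge q_j\},\qquad\int_{r_j}^{b_j}\hat F(x)\,dx=\theta,$$
with $b_j=1$ if this equation has no solution. Set $(j_-,j_+)=(K,J)$.

**Phases $2,\dots,K$.** Let $j=(j_-+j_+)/2$, and let $N^0$ be the number of wins at the start of the phase. Bid $\min\{b_j,U(N^0)\}$. Before each round, with $N$ the current number of wins, check two conditions in turn:

- *Up.* If $\bar V(N)-2c(N)\ge r_j$, set $j_-=j$ and end the phase.
- *Down.* If $U(N)\le b_j$ and $N\ge\rho/c(N^0)$, set $j_+=j$ and end the phase.

**Phase $K+1$.** Bid greedily.

### 3.2 Upper Bound on the Regret

**Theorem 1.** *For every $K\ge1$, every $F$ and every law of the values, ETGsearch satisfies*
$$R_T\le19K\,T^{\alpha(J)}(\log T)^{1-\alpha(J)},\qquad J=K+2^{K-1}.$$
*The same bound with $J=K+1$ is achieved by a strategy in $\mathrm{ETC}_K$.*

The proof is in Appendix B.

**Idea of the proof.** Suppose that $F(v)\lesssim q_j$ and that all greedy bids win with probability at least about $q_{j-1}$. The greedy phase then costs about $q_j\sqrt{TL/q_{j-1}}=\rho$. It therefore suffices to locate $v$ among the quantiles $r_j$, which can be done by binary search.

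Each comparison must use a single bid. The quantile $r_j$ itself may win too rarely, so we bid at the higher point $b_j$. The interval $[r_j,b_j]$ is wide enough to conclude that $v\ge r_j$ or that $v\le b_j$ at cost $O(\sqrt{TL})$. It is also narrow enough that, when $v\le b_j$, the prices it contains matter by only $O(\sqrt{TL})$ over the whole horizon.

### 3.3 Minimax Lower Bound

**Theorem 2.** *Let $J=K+1$ for $\mathrm{ETC}_K$, $J=K+2^{K-1}$ for $\mathrm{ETG}_K$, and $J=2^K$ for $\mathrm{MIX}_K$. For every strategy in one of these classes, there are a price distribution and Bernoulli values such that*
$$R_T\ge2^{-30(K+2)}\,T^{\alpha(J)}.$$
*This holds even if the price is revealed after every auction.*

The proof is in Appendix C. For fixed $K$, Theorems 1 and 2 determine the minimax regrets of $\mathrm{ETC}_K$ and $\mathrm{ETG}_K$ within a factor $O(\sqrt{\log T})$. They also show that interleaving greedy phases is worth less than one additional exploration bid, since $2^K<(K+1)+2^K$.

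**Idea of the proof.** We place price atoms at the centers of a binary tree of nested intervals, with masses that increase from left to right. A fixed bid lies on the wrong side of the central atom for one of the two children. If $v$ is in that child, the phase must end before it has revealed where $v$ lies within the child. A greedy phase falls below the current interval with constant probability, and then wins too rarely to recover. Each phase thus descends at most one level of the tree.

### 3.4 Number of Phases Needed for a Near-Optimal Regret

Call a sequence of strategies, indexed by $T$, *near-optimal* if its worst-case regret is $O(\sqrt T\log^AT)$ for some constant $A$.

**Corollary 3.** *ETGsearch with $K=\lceil\log_2\log_2\log T\rceil+1$ has regret $O(K\sqrt{T\log T})$. Every near-optimal sequence in $\mathrm{MIX}_K$ has $K>\log_2\log_2\log T-1$ for large $T$. Every near-optimal sequence in $\mathrm{ETC}_K$ has $K\ge(1-o(1))\log_2\log T$.*

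*Proof.* We have $2^{-J-1}\le\alpha(J)-1/2\le2^{-J}$. In the first case $2^J\ge\log T$, so $T^{\alpha(J)}\le e\sqrt T$.

If $K\le\log_2\log_2\log T-1$, then $2^{2^K}\le\sqrt{\log T}$. Theorem 2 then gives a regret of at least $2^{-30(K+2)}\sqrt T\exp(\sqrt{\log T}/2)$ in $\mathrm{MIX}_K$.

If $K\le(1-\eta)\log_2\log T$ for a fixed $\eta>0$, it gives at least $2^{-30(K+2)}\sqrt T\exp((\log T)^\eta/4)$ in $\mathrm{ETC}_K$. Both lower bounds eventually exceed $\sqrt T\log^AT$ for every $A$. ∎

## 4 Price Distributions with a Bounded Density

Under Assumption 1,
$$\tfrac12\underline\beta(b-v)^2\le\ell_v(b)\le\tfrac12\beta(b-v)^2,\qquad\underline\beta b\le F(b)\le\beta b.\tag{3}$$
One observation bought with the bid $b$ therefore costs about $(b-v)^2/b$. This is about $b$ when $v\ll b$, and about $v^2/b$ when $v\gg b$. In the second case, roughly $1/v$ observations suffice to notice the mistake. Low exploration bids are thus much cheaper than the bid $1$.

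### 4.1 ETGlow

Let $z=T^{1/(4K+1)}$. In phase $k\le K$, the algorithm **ETGlow** bids $z^{1-2k}$ until the total number of wins reaches $z^{2k}$. As soon as the observed values sum to at least $1$, it skips the remaining exploration and bids greedily. If this has not happened by the end of phase $K$, it bids $0$ from then on.

For binary values and $K=1$, the rule is to bid $T^{-1/5}$ until the first click, and to give up after $T^{2/5}$ impressions without one.

**Theorem 4.** *Under Assumption 1, for every law of the values, ETGlow satisfies*
$$R_T\le\frac\beta{\underline\beta}\Big((2K+21)\,T^{1/(4K+1)}+37(1+\log T)\Big).$$

### 4.2 Minimax Lower Bound

**Theorem 5.** *Let $F$ satisfy Assumption 1. There is $c_0>0$, depending only on $\underline\beta$ and $\beta$, such that every strategy in $\mathrm{MIX}_K$, even one that knows $F$, satisfies*
$$\sup_{v\in[0,1]}R_T\ge\frac{c_0}K\,T^{1/(4K+1)}-1$$
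*for Bernoulli values of mean $v$.*

Both theorems are proved in Appendix D. For fixed $K$, the minimax regret of both $\mathrm{ETG}_K$ and $\mathrm{MIX}_K$ is therefore $\Theta(T^{1/(4K+1)})$.

## 5 Conclusion

A greedy phase changes what exploration has to achieve. The fixed bids no longer need to estimate the value accurately, but only to locate it among a few price quantiles. This is why a triply logarithmic number of them suffices.

Three questions remain open: the exact logarithmic factor in Theorem 1, the exact exponent of $\mathrm{MIX}_K$ for arbitrary prices when $K\ge3$, and the trade-off for a single strategy between the guarantees of Sections 3 and 4.

# Supplementary Material

**Outline.** Appendix A contains two general lemmas. Appendices B and C prove Theorems 1 and 2. Appendix D proves Theorems 4 and 5.

**Additional Notation.** We draw the i.i.d. sequence $V(1),V(2),\dots$ in advance and call it the *tape*. The $n$-th win reveals its $n$-th entry, which leaves the law of the interaction unchanged. The *seed* is the internal randomness of the strategy. Let $\mathcal H_t$ be the $\sigma$-algebra generated by the whole tape, the seed and $M_1,\dots,M_t$. We write $\mathbb P_v$ for the law under Bernoulli values of mean $v$.

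## A General Lemmas

The first lemma is a form of the resampling argument of Achddou et al. (2021).

**Lemma 6.** *If each $Z_t\ge0$ is $\mathcal H_{t-1}$-measurable, then*
$$\mathbb E\sum_tF(B_t)Z_t=\mathbb E\sum_t\mathbf 1\{M_t\le B_t\}Z_t.$$

*Proof.* The bid $B_t$ is $\mathcal H_{t-1}$-measurable, and $M_t$ is independent of $\mathcal H_{t-1}$. ∎

A loss of at most $F(B_t)Z_t$ may therefore be replaced by a *charge* $Z_t$ that is paid only if round $t$ is won. Distinct won rounds have distinct values of $N_{t-1}$.

**Lemma 7.** *Let $v,v'\in[1/4,3/4]$. If an event $A$ is determined by the prices, the seed and the first $n$ entries of the tape, then $|\mathbb P_v(A)-\mathbb P_{v'}(A)|\le2\sqrt n\,|v-v'|$.*

*Proof.* The Kullback–Leibler divergence between the two Bernoulli laws is at most $(v-v')^2/(v'(1-v'))\le\frac{16}3(v-v')^2$. Apply Pinsker's inequality to their $n$-fold products. ∎

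The lemma applies to any event that is known to the bidder at a stopping time $\tau$ and is contained in $\{N_\tau\le n\}$.

## B Proof of Theorem 1

We must show that $R_T\le19K\rho$. If $S<16$, then $R_T\le T\le LS^2\le16\rho$. We therefore assume $S\ge16$.

### B.1 The Good Event

Let $\mathcal G$ be the event that $|\bar V(n)-v|\le c(n)$ for all $1\le n\le T$, and that $\|\hat F-F\|_\infty\le c(n_1)=S^{-1/2}$. For a sample of size $n$, we have $\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2nx^2}$ (Massart, 1990). Together with Hoeffding's inequality, this gives $\mathbb P(\mathcal G^c)\le2/T+2/T^2\le3/T$.

Phase 1 and the event $\mathcal G^c$ thus cost at most $\rho+4\le5\rho$. Since $\mathcal G\in\mathcal H_{\tau_1}$, we may work on $\mathcal G$ and still use Lemma 6 in later rounds.

If $K<j<J$, then $K\ge2$ and $j\ge3$, so $q_j\ge S^{-1/4}\ge2S^{-1/2}$. Hence $|\hat F-F|\le q_j/2$ everywhere, and $\hat F/2\le F\le2\hat F$ on $[r_j,1]$. It follows that
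$$F(r_j)\ge q_j/2,\qquad F(x)\le2q_j\ \text{ for }x<r_j,\qquad\int_{r_j}^{b_j}F\le2\theta,\tag{4}$$
$$(b_j-r_j)F(b_j)\ge\theta/2\quad\text{if }b_j<1.\tag{5}$$
We will also use $\sum_{1\le n\le x}c(n)\le2x\,c(x)$.

### B.2 The Search Phases

Consider a phase with index $j$ and bid $B=\min\{b_j,U(N^0)\}$.

*Case $B\ge v$.* By (1), we may charge $B-v$ per win. At most $\rho/c(N^0)$ wins occur with $N_{t-1}<\rho/c(N^0)$. Since $B-v\le2c(N^0)$, their total charge is at most $2\rho$.

In every other round of the phase, the failure of *Down* implies $U(N_{t-1})>b_j\ge B$, so that $B-v\le2c(N_{t-1})$. These charges total at most $4\sqrt{TL}\le4\rho$.

*Case $B<v$.* As $U(N^0)\ge v$, we have $B=b_j<1$. Put $y=v-r_j$, so that $y>b_j-r_j$. The loss per round is at most $y$, and we may charge $y/F(b_j)$ per win. The failure of *Up* implies $y<3c(N_{t-1})$, so the phase contains at most $9L/y^2$ wins. By (5), the total charge is at most
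$$\frac{9L}{yF(b_j)}\le\frac{18L}\theta\le18\rho.$$

In either case, the phase costs at most $18\rho$.

### B.3 The Greedy Phase

Each search phase halves $j_+-j_-$, which starts at $2^{K-1}$. If the greedy phase is reached, then $(j_-,j_+)=(j-1,j)$ for some $K<j\le J$. Three facts hold.

**(a)** If $j<J$, then $v\le b_j$. Indeed, a phase with index $j$ ended by *Down*.

**(b)** If $j-1>K$, then every greedy bid is at least $r_{j-1}$. Indeed, a phase with index $j-1$ ended by *Up*, after some total number $N$ of wins. For $n\ge N$, we then have $\bar V(n)\ge v-c(N)\ge\bar V(N)-2c(N)\ge r_{j-1}$.

**(c)** If $j-1=K$, then $N_{\tau_K}\ge n_{j-1}$. Indeed, all search phases ended by *Down*, so $N_{\tau_k}\ge\rho/c(n_{k-1})=n_k$ by induction on $k$.

Rounds with $B_t\ge v$ are charged at most $c(N_{t-1})$ per win, for a total of at most $2\rho$. For rounds with $B_t<v$, we get from (1), (4) and (a), or from $q_J=1$ when $j=J$,
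$$\ell_v(B_t)\le2q_j\,c(N_{t-1})+2\theta.$$
The second term sums to at most $2\rho$. Over rounds with $N_{t-1}\ge n_{j-1}$, the first term sums to at most $2Tq_jc(n_{j-1})=2\rho$.

By (c), rounds with $N_{t-1}<n_{j-1}$ occur only if $j-1>K$. Then (b) and (4) give $F(B_t)\ge q_{j-1}/2$. We may thus replace the first term by the charge $4(q_j/q_{j-1})c(N_{t-1})$, whose total is at most
$$4\frac{n_j}{n_{j-1}}\cdot2n_{j-1}c(n_{j-1})=8\rho.$$

The greedy phase therefore costs at most $14\rho$. Altogether, $R_T\le5\rho+18(K-1)\rho+14\rho\le19K\rho$.

### B.4 Fixed Bids Only

Define the same quantities with $J=K+1$, and keep phase 1. In phase $k\ge2$, bid $U(N^0)$ until the number of wins reaches $n_k$. Since $n_{K+1}=T$, no further phase is needed. On $\mathcal G$, this bid lies in $[v,v+2c(n_{k-1})]$. The phase is therefore charged at most $2n_kc(n_{k-1})=2\rho$, and $R_T\le(2K+5)\rho$. ∎

## C Proof of Theorem 2

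In this appendix we redefine the parameters as
$$\varepsilon=32^{-K-2},\qquad S=T^{\alpha(J)},\qquad n_j=S^{2-2^{1-j}},\qquad\delta_j=\frac{\varepsilon^2}{\sqrt{n_{j-1}}}=\frac{\varepsilon^2S}{n_j},\qquad q_j=\frac{\varepsilon n_j}T.$$
Thus $n_1=S$ and $n_J=T$. We must exhibit a regret of at least $\varepsilon^6S$.

First take $M_t\equiv1/2$ and $v_\pm=1/2\pm1/(8\sqrt T)$. By Lemma 7, $\mathbb P_{v_-}(B_t\ge1/2)+\mathbb P_{v_+}(B_t<1/2)\ge1/2$ for every $t$. One of the two regrets is then at least $\sqrt T/32$, which proves the theorem if $S^2<\varepsilon^{-4}T$. We may therefore assume that
$$n_j/n_{j-1}\ge S^{2^{1-J}}=S^2/T\ge\varepsilon^{-4}\qquad(2\le j\le J).\tag{6}$$

### C.1 Construction of the Price Distribution

**Labels.** Take a complete binary tree with $K$ levels, the root being at level 1. Give each node $u$ a label $j(u)\in\{2,\dots,J\}$ as follows.

- For $\mathrm{ETC}_K$, nodes at level $k$ have label $k+1$.
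- For $\mathrm{ETG}_K$, the same rule applies to internal nodes. The leaves are labeled $K+1,\dots,K+2^{K-1}$ from left to right.
- For $\mathrm{MIX}_K$, the nodes are labeled $2,\dots,2^K$ in preorder: a node, then its left subtree, then its right subtree.

In all cases the root has label 2, labels increase from parent to child, and leaf labels are nondecreasing from left to right. Moreover:

**(P)** If the class allows phase $k+1$ to be greedy and $u$ is at level $k$, then all leaves to the left of the subtree of $u$ have labels smaller than $j(u)$.

**Intervals.** Count a greedy first phase as a fixed bid $0$, which is legitimate because we will have $F(0)=0$. The law of the bid of phase 1 does not depend on the environment. Set $a=1/2$ if this bid is at least $1/2$ with probability at least $1/2$, and $a=5/8$ otherwise.

To each node attach the interval $I(u)=[x_u-\delta_{j(u)},x_u+\delta_{j(u)}]$. The root is centered at $a-1/16$, and its half-length is at most $1/32$. The interval of a left child shares its left endpoint with that of its parent, and symmetrically for a right child.

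For a leaf $u$, call the two endpoints of $I(u)$ its children. They are one-point intervals, with label $j(u)+1$. By (6), the children of any node $u$ lie at distance at least $\delta_{j(u)}/2$ from $x_u$.

**Masses.** Put an atom at each of the $2^K-1$ centers $x_u$. From left to right, these alternate between leaves and internal nodes, starting with a leaf. A leaf $u$ receives mass $q_{j(u)}$. An internal node receives the same mass as the leaf immediately to its left. The total is at most $2^K\varepsilon\le1/2$, and the remaining mass is placed at $a$.

The masses in the tree are nondecreasing from left to right. Hence the atom at $x_u$ has mass at least $2^{-K}F(x_u)$. It also has mass at least $q_{j(u)}$.

**Lemma 8.** *Let $u$ have label $j$. Suppose that $b\ge x_u$ and $v$ lies in the left child of $u$, or that $b<x_u$ and $v$ lies in the right child. Then*
$$\ell_v(b)\ge\varepsilon\delta_j\max\{F(b),q_j\}.$$

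*Proof.* In the first case, every price in $[x_u,b]$ causes a loss of at least $\delta_j/2$. These prices have mass at least $q_j$, and at least $F(b)-(1-2^{-K})F(x_u)\ge2^{-K}F(b)$. In the second case, the price $x_u$ causes a loss of at least $\delta_j/2$, and its mass is at least $\max\{2^{-K}F(b),q_j\}$. Finally, $\varepsilon\le2^{-K-1}$. ∎

### C.2 Descent in the Tree

Suppose, for a contradiction, that the regret under this $F$ is at most $\varepsilon^6S$ for every $v\in[1/4,3/4]$. We construct a path $u_1,\dots,u_{K+1}$ from the root such that the events
$$A_k=\Big\{\tau_k\le\frac{kT}{K+2},\ \ N_{\tau_k}\le n_{j(u_k)-1}\Big\}$$
satisfy
$$\mathbb P_v(A_k)\ge16^{-k}\quad\text{for all }v\in I(u_k).\tag{7}$$
For $k=K+1$, this contradicts $\tau_{K+1}=T$.

**First phase.** If $a=1/2$, let $A'$ be the event that the bid of phase 1 is at least $1/2$. On $A'$, the atom at $a$ costs at least $1/64$ in each round of the phase, for every $v\in I(u_1)$.

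If $a=5/8$, let $A'$ be the complementary event. On it, phase 1 wins nothing, so $\mathbb E_v[\tau_1\mathbf 1_{A'}]$ does not depend on $v$. For $v=3/4$, each round of the phase costs at least $1/16$.

In both cases, $\mathbb P_v(A')\ge1/2$ and $\mathbb E_v[\tau_1\mathbf 1_{A'}]\le64\varepsilon^6n_1$ for $v\in I(u_1)$. Since $n_1\le\varepsilon^4T\le T/(K+2)$, Markov's inequality gives $\mathbb P_v(A_1)\ge1/2-64\varepsilon^6$. This proves (7) for $k=1$.

**Choice of the child.** Assume (7) for some $k\le K$, and write $u=u_k$, $j=j(u)$ and $n=n_{j-1}$. Split $A_k$ into three events, according to whether phase $k+1$ has a fixed bid at least $x_u$, has a fixed bid below $x_u$, or is greedy. One of them, which we call $A'$, has $\mathbb P_{x_u}(A')\ge16^{-k}/3$. By Lemma 7, for all $v\in I(u)$,
$$\mathbb P_v(A')\ge16^{-k}/3-2\varepsilon^2\ge16^{-k}/4.$$

Let $u_{k+1}$ be the left child of $u$ in the first case, and the right child in the other two. Fix $v\in I(u_{k+1})$, and let $D=\tau_{k+1}-\tau_k$. Since $j(u_{k+1})\ge j+1$, the event $A_{k+1}$ occurs whenever $A'$ occurs, $D\le T/(K+2)$ and $N_{\tau_{k+1}}\le n_j$.

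**Fixed phase.** Let $W$ be the number of wins in phase $k+1$. Lemmas 6 and 8 give
$$\mathbb E_v[D\mathbf 1_{A'}]\le\frac{\varepsilon^6S}{\varepsilon\delta_jq_j}=\varepsilon^2T,\qquad\mathbb E_v[W\mathbf 1_{A'}]\le\frac{\varepsilon^6S}{\varepsilon\delta_j}=\varepsilon^3n_j.$$
As $n\le n_j/2$, Markov's inequality yields
$$\mathbb P_v(A_{k+1})\ge16^{-k}/4-(K+2)\varepsilon^2-2\varepsilon^3\ge16^{-k-1}.$$

**Greedy phase.** Put $p=\lfloor n\rfloor$, $m=p+\lceil n/\varepsilon^2\rceil$ and $h=\sqrt{n/\varepsilon}$. By (6), $m+p\le2n/\varepsilon^2\le n_j$. Let $X_i=\sum_{s\le i}(V(s)-v)$, and consider three events:

- $E_1$: $X_m-X_p<-3h$;
- $E_2$: $X_p\le h$ and $\max_{0\le i\le p}(X_{m+i}-X_m)\le h$;
- $E_3$: at most $p$ of the $T$ prices lie to the left of $I(u)$.

The event $E_1$ is independent of $A'$. The tape entries have standard deviation $\sigma\ge3/7$. By the Berry–Esseen theorem, the normal approximation to the law of $X_m-X_p$ has error at most $1/(\sigma\sqrt{m-p})\le3\varepsilon$. With $\Phi$ the standard normal distribution function,
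$$\mathbb P_v(E_1)\ge\Phi(-7\sqrt\varepsilon)-3\varepsilon\ge1/3.$$
Kolmogorov's maximal inequality gives $\mathbb P_v(E_2^c)\le\varepsilon/2$. By (P), the mass to the left of $I(u)$ is at most $2^Kq_{j-1}$. Markov's inequality then gives $\mathbb P_v(E_3^c)\le2^K\varepsilon$.

Work on $A'\cap E_1\cap E_2\cap E_3$. For $m\le i\le m+p$,
$$X_i<-h\le-4\sqrt n\le-2\delta_j\,i,$$
so $\bar V(i)<v-2\delta_j$, and $\bar V(i)$ lies to the left of $I(u)$.

The phase starts with fewer than $m$ wins. While the count is in $[m,m+p]$, only prices to the left of $I(u)$ can be won, and there are at most $p$ of them. Hence $N_{\tau_{k+1}}\le m+p\le n_j$, and every bid $B_t\ge x_u$ of the phase is placed with $N_{t-1}<m$. Consequently $D\le D_1+D_2$, where
$$D_1=\#\{t\le T:B_t<x_u\},\qquad D_2=\#\{t\le T:B_t\ge x_u,\ N_{t-1}<m\}.$$

Lemma 8 gives $\mathbb E_vD_1\le\varepsilon^2T$. Lemma 6 and (6) give $\mathbb E_vD_2\le m/q_j\le2\varepsilon T$. So $D_1+D_2$ exceeds $T/(K+2)$ with probability at most $3(K+2)\varepsilon$. Therefore
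$$\mathbb P_v(A_{k+1})\ge\frac{16^{-k}}{12}-(2^K+3K+7)\varepsilon\ge\frac{16^{-k}}{12}-6\cdot2^K\varepsilon\ge16^{-k-1}.$$
This completes the induction and the proof. ∎

## D Proofs of Theorems 4 and 5

### D.1 Proof of Theorem 4

Let $\kappa=\beta/\underline\beta$, and note that $\beta\le\kappa$. By (3) and Lemma 6, a bid $b>0$ may be charged $\kappa(b-v)^2/b$ per win. Put $Y_n=n\bar V(n)$. Convexity gives $\mathbb Ee^{-V(1)}\le1-(1-1/e)v\le e^{-v/2}$, so that
$$\mathbb P(Y_n<1)\le e^{1-nv/2}.$$

*Exploration.* Let $b(n)$ be the exploration bid used after $n$ wins. It is used only if $Y_n<1$. By construction, $\sum_nb(n)\le2Kz$ and $1/b(n)\le z(n+1)$. Since $(b-v)^2/b\le b+v^2/b$, the expected charge is at most
$$\kappa\Big(2Kz+zv^2\sum_{n\ge0}(n+1)e^{1-nv/2}\Big)\le\kappa(2K+18)z,$$
where the second term is read as $0$ if $v=0$.

*Giving up.* The expected cost is at most
$$\tfrac12\beta Tv^2\exp(1-z^{2K}v/2)\le3\beta Tz^{-4K}\le3\kappa z.$$

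*Greedy phase.* The charge after $n$ wins is at most $\kappa(Y_n-nv)^2\mathbf 1\{Y_n\ge1\}/(nY_n)$. Split according to whether $Y_n\ge nv/2$. We have $\operatorname{Var}Y_n\le nv$, and Chernoff's bound gives $\mathbb P(Y_n<nv/2)\le e^{-nv/8}$. The expected charge is thus at most
$$\frac\kappa n\big(2+(nv)^2e^{-nv/8}\big)\le\frac{37\kappa}n.$$
Summing over $n\le T$ and adding the three contributions proves the theorem. ∎

### D.2 Proof of Theorem 5

Let $R=\max\{1,\sup_vR_T\}$, $\lambda=\underline\beta/(2\beta)$, $A=72KR/\lambda$ and $m_k=2A^{2k}$. By (3), $\ell_v(b)\ge\lambda F(b)(b-v)^2/b$ for $b>0$.

Under $\mathbb P_0$ the tape contains only zeros. Every phase then has a constant bid, which is $0$ for a greedy phase. For $0<v\le1/2$, the first $\lfloor1/v\rfloor$ entries of the tape vanish with $\mathbb P_v$-probability at least $1/4$. Hence
$$\mathbb E_0\sum_t\ell_v(B_t)\mathbf 1\{N_{t-1}\le1/v\}\le4R.\tag{8}$$

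Fix $k\le K$, and put $m=m_{k-1}$ and $v=1/m$. Consider the event $\{N_{\tau_{k-1}}\le m/2\}$, and split it according to the bid $b$ of phase $k$.

- If $b\ge v/A$, then $\ell_0(b)\ge\lambda F(b)/(Am)$. The expected number of wins of the phase on this event is at most $RAm/\lambda$. This number exceeds $A^2m/4$ with probability at most $4R/(\lambda A)$.
- If $b<v/A$, then $\ell_v(b)\ge\lambda F(b)A/(4m)$. By (8), the expected number of wins of the phase with $N_{t-1}\le m$ is at most $16Rm/(\lambda A)$ on this event. Having $N_{\tau_k}>m$ requires at least $m/2$ such wins, which has probability at most $32R/(\lambda A)$.

Outside these two exceptional events, $N_{\tau_k}\le m_k/2$. Their total probability is at most $1/(2K)$. By a union bound over $k$, the event $E=\{N_{\tau_K}\le m_K/2\}$ satisfies $\mathbb P_0(E)\ge1/2$.

Now take $v=1/m_K$, and couple $\mathbb P_0$ and $\mathbb P_v$ through the same prices and seed. Suppose that $E$ occurs in the first run and that the first $\lfloor m_K\rfloor$ entries vanish in the second. The two runs then agree until $\tau_K$. Their bids also agree in the last phase, which either is fixed, or is greedy and remains at $0$ because $F(0)=0$.

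Since $\ell_0(b)+\ell_v(b)\ge\underline\beta v^2/4$ for all $b$, we obtain
$$R+4R\ge\mathbb E_0\Big[\mathbf 1_E\sum_t\big(\ell_0(B_t)+\ell_v(B_t)\big)\Big]\ge\frac{\underline\beta T}{32A^{4K}}.$$
As $R\le A/144$, this gives $A^{4K+1}\ge\underline\beta T/2$. Since $\underline\beta\le1$, we conclude that
$$R=\frac{\lambda A}{72K}\ge\frac{\lambda\underline\beta}{144K}\,T^{1/(4K+1)}.\qquad∎$$
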